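# SMOOTHNESS THRESHOLDS FOR MONOTONE SPLINE DENSITY ESTIMATION IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* In one variable, monotone splines approximate smooth monotone functions at the same order as unrestricted splines. We study when this remains true, with equally spaced knots, for functions on a cube that are monotone in each coordinate and have Hölder smoothness $\beta$. In two variables the full order in the uniform norm is attainable if and only if $\beta\le4$; the construction uses continuously differentiable splines of degree seven. In eight or more variables it is attainable if and only if $\beta\le2$. For each $\beta>2$, no choice of linear spaces attains it once the number of variables is large enough. As a consequence, the bivariate constrained least-squares density estimator of degree at least seven attains the minimax $L_2$ rate for $1\le\beta\le4$, without strict monotonicity. For $\beta>5$ it misses that rate by a power of $n$, for every fixed degree and every nonrandom choice of at most $n^{2/5}$ knot intervals per axis.

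*Key words and phrases:* Block decreasing density, least squares, minimax rate, shape-preserving approximation, tensor-product splines.

## 1. Introduction and Background

The maximum likelihood estimator of a decreasing density, due to Grenander (1956), is a step function. Smooth alternatives can be built from the shape-restricted regression splines of Ramsay (1988) and Meyer (2008). Meyer (2012) minimized the least-squares criterion of Groeneboom, Jongbloed, and Wellner (2001) over a cone of such splines, and argued that the constrained estimator converges at least as fast as the unconstrained one.

The last step of that argument assumes that an unconstrained spline approximation to the true density satisfies the constraint. This can fail when the derivative of the density vanishes. What is needed in its place is that *some* monotone spline approximates at the unconstrained order. In one variable this was proved by DeVore (1977), for every degree of smoothness.

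In several variables the natural constraint is monotonicity in each coordinate. Estimators of such densities without smoothness assumptions were studied by Polonik (1998), Biau and Devroye (2003), and Gao and Wellner (2007). For regression, see Han et al. (2019), and see Pya and Wood (2015) for constrained tensor-product splines. Rearranging a smooth estimate makes it monotone without increasing its error (Chernozhukov, Fernández-Val, and Galichon (2009)), but the result need not be smooth or a spline. Whether the direct constrained fit keeps the optimal rate depends on a multivariate version of DeVore's theorem.

The closest constructions known to us are the monotone piecewise quadratic and bicubic interpolants of Beatson and Ziegler (1985) and Carlson and Fritsch (1985). We know of neither a fourth-order bound that holds uniformly over smooth monotone functions, nor a counterexample at any order. Obstructions are known for other shapes. Choné and Le Meur (2001) found one for convex piecewise linear functions on regular meshes. Konovalov and Leviatan (2003) found one for arbitrary linear spaces under sign constraints on high derivatives in one variable. The suboptimality of unsmoothed convex least squares (Kur et al. (2024); Wang (2026)) has a different source, since there the true function belongs to the fitted class.

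In this paper we show that the multivariate version of DeVore's theorem holds only up to a smoothness threshold. With equally spaced knots and the uniform norm, the threshold is exactly four in two variables and exactly two in eight or more. In sufficiently high dimension, depending on the smoothness, no other linear space does away with the loss above two. Thus Meyer's conclusion extends to the plane for the orders of smoothness associated with quadratic and cubic splines, if a higher degree is used in the fit. For densities with more than five derivatives, imposing a true restriction can make the same estimator polynomially slower.

The approximation theorems are stated in the next section. Section 3 defines the estimator, Section 4 gives its rates, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Monotone Splines in Several Variables

A function on $[0,1]^d$ is called *decreasing* if it is non-increasing in each coordinate; *increasing* is defined similarly. For $\beta>0$, let $r$ be the largest integer strictly less than $\beta$. The $C^\beta$ norm of $f$ is the maximum of the uniform norms of its partial derivatives of orders $0,\dots,r$ and the Hölder constants, with exponent $\beta-r$, of those of order $r$. Let $\mathcal F(\beta,L)$ be the set of decreasing functions with $C^\beta$ norm at most $L$.

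Divide the cube into $K^d$ equal cells. For $p\ge2$, let $\mathcal G(K,p)$ be the space of continuously differentiable functions that are, on each cell, polynomials of degree at most $p$ in each variable. Its dimension is of order $K^d$. For a linear space $\mathcal G$ and $q\in\{2,\infty\}$, define

$$
E_q(\mathcal G)=\sup_{f\in\mathcal F(\beta,1)}\ \inf\{\|g-f\|_q:\ g\in\mathcal G,\ g\text{ decreasing}\}.
$$

Without the restriction on $g$, the error for $\mathcal G(K,p)$ is $O(K^{-\beta})$ whenever $p\ge r$. Throughout, $c$ and $C$ are positive constants that do not depend on the number of knots, the size of the linear space, or the sample size.

### 2.1. Two variables

**Theorem 1.** *If $d=2$, $0<\beta\le4$, and $p\ge7$, then $E_\infty(\mathcal G(K,p))\le CK^{-\beta}$.*

The difficulty is that $f$ may be nearly constant along a long segment parallel to an axis. A repair of size $K^{-\beta}$ in each cell then accumulates to $K^{1-\beta}$. The proof avoids this by choosing the approximations in a whole row of cells at once, through a duality argument. Above $\beta=4$ some accumulation is unavoidable.

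**Theorem 2.** *Let $d\ge2$ and $\beta>4$, and put $\nu=(\beta-4)/\max(2,\beta-3)$. For every $p$,*

$$
E_\infty(\mathcal G(K,p))\ge cK^{-\beta+\nu}\quad\text{and}\quad E_2(\mathcal G(K,p))\ge cK^{-\beta+\nu-1/2}.
$$

Note that $\nu>1/2$ exactly when $\beta>5$, and that $\nu\to1$ as $\beta\to\infty$.

### 2.2. Higher dimensions

**Theorem 3.**

(i) *If $\beta\le2$, then $E_\infty(\mathcal G(K,p))\le CK^{-\beta}$ for every $d$ and $p$.*

(ii) *If $\beta>2$ and $d\ge\lfloor\beta\rfloor+4$, there is an $\alpha<\beta$ such that $E_\infty(\mathcal G(K,p))\ge cK^{-\alpha}$ for every $p$.*

(iii) *For each $\beta>2$ there is a $d_0(\beta)$ with the following property. If $d\ge d_0(\beta)$, there is an $\alpha<\beta$ such that every $N$-dimensional space $\mathcal G$ of bounded Borel functions satisfies $E_\infty(\mathcal G)\ge cN^{-\alpha/d}$.*

Without the constraint, the order $N^{-\beta/d}$ is attainable in part (iii). Theorems 2 and 3 together show that the threshold for splines is exactly two when $d\ge8$.

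## 3. Least-squares Criterion for the Spline Estimator

Let $X_1,\dots,X_n$ be a random sample from a density $f$. Let $\mathcal C$ be the closed convex set of decreasing densities in $\mathcal G=\mathcal G(K,p)$. The constrained estimator $\hat f$ minimizes

$$
\psi(g)=\int g^2-\frac2n\sum_{i=1}^n g(X_i)
$$

over $\mathcal C$, and the unconstrained estimator $\tilde f$ minimizes $\psi$ over $\mathcal G$. Thus $\hat f$ is the $L_2$ projection of $\tilde f$ onto $\mathcal C$.

Let $\bar f$ be the projection of $f$ onto $\mathcal G$. Expansion in an orthonormal basis gives $\mathrm E\|\tilde f-\bar f\|_2^2\le\|f\|_\infty\dim(\mathcal G)/n$. The functions $f$ and $\bar f$ have the same projection onto $\mathcal C$, and projection does not increase distances. Hence

$$
\mathrm E\|\hat f-f\|_2^2\le C\|f\|_\infty\frac{K^d}{n}+2\inf_{g\in\mathcal C}\|g-f\|_2^2. \tag{3.1}
$$

It is not assumed that $\bar f\in\mathcal C$.

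## 4. Rates of Convergence

We make the following assumptions.

A1. The density $f$ belongs to the set $\mathcal D$ of densities in $\mathcal F(\beta,L)$, where $\beta\ge1$ and $L>1$.

A2. The degree $p$ is fixed, and $K=K_n$ is nonrandom.

The minimax squared $L_2$ risk over $\mathcal D$ is of order $n^{-2\beta/(2\beta+d)}$, and the minimax uniform risk is of order $\varepsilon_n=(\log n/n)^{\beta/(2\beta+d)}$. These are the unconstrained rates, because the usual small perturbations of a strictly decreasing linear density are still decreasing (Kiefer (1982); Tsybakov (2009)). If $p\ge r$, then $\tilde f$ attains the first rate with $K\asymp n^{1/(2\beta+d)}$.

**Theorem 4.** *Let $d=2$, and assume* A1 *and* A2.

(i) *If $\beta\le4$, $p\ge7$, and $K\asymp n^{1/(2\beta+2)}$, then*
$$\sup_{f\in\mathcal D}\mathrm E\|\hat f-f\|_2^2\le Cn^{-\beta/(\beta+1)}.$$

(ii) *If $\beta>5$, then for every $p$ and every $K\le n^{2/5}$,*
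$$\sup_{f\in\mathcal D}\mathrm E\|\hat f-f\|_2^2\ge cn^{-\alpha/(\alpha+1)},\qquad\text{where }\ \alpha=\beta-\frac12+\frac1{\beta-3}<\beta.$$

The range of $K$ in part (ii) extends far beyond the unconstrained optimum, which is of order less than $n^{1/12}$.

### 4.1. Uniform loss

In the uniform norm the thresholds are exact and apply to any method of fitting. Consider nonrandom linear spaces $\mathcal G_n$ of dimension $O(\varepsilon_n^{-d/\beta})$, the size that suffices without the constraint. Call the sequence *adequate* if some estimator whose values are decreasing members of $\mathcal G_n$ has uniform risk $O(\varepsilon_n)$ over $\mathcal D$.

**Theorem 5.** *Assume* A1. *When $d=2$, an adequate sequence $\mathcal G(K_n,p)$ exists for some fixed $p$ if and only if $\beta\le4$. When $d\ge8$, one exists if and only if $\beta\le2$. If $\beta>2$ and $d\ge d_0(\beta)$, no sequence of spaces of bounded Borel functions is adequate.*

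## 5. Discussion

For smooth densities, monotonicity leaves these minimax rates unchanged, and in one variable it can be imposed on a spline at no cost in rate. In several variables the first statement survives, but the second holds only up to a fixed order of smoothness. Raising the degree does not restore it.

The results are incomplete in three respects. The threshold for $L_2$ loss in the plane is located only between four and five, and Theorem 3 gives no lower bound in $L_2$. For $3\le d\le7$ the uniform threshold lies between two and four, and we have not determined it. Finally, Theorem 1 uses degree seven with repeated knots; we do not know whether quadratic or cubic splines with simple knots suffice.

## Appendix: Approximation and Convergence Rate Proofs

In Sections A.1–A.5 we change signs and work with increasing functions. We use without comment the equivalence of norms on polynomials of bounded degree.

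### A.1. Ordered polynomial approximation

The essential point of the first lemma is that its constant does not depend on the number of functions.

**Lemma 1.** *Let $J$ be a compact interval of positive length at most five, and let $\mathcal P$ be the polynomials of degree at most $r$, with the uniform norm on $J$. Suppose that $u_0\le\dots\le u_m$ on $J$, and that $u_i=P_i+\eta_i$, where $P_i\in\mathcal P$, $\eta_i\in C^r(J)$, and $|\eta_i^{(j)}|\le1$ for $0\le j\le r$. Then there are $q_i\in\mathcal P$ with $q_0\le\dots\le q_m$ on $J$ and $\|q_i-P_i\|\le e^5$.*

**Proof.** Call a linear functional $\ell$ on $\mathcal P$ positive if $\ell(q)>0$ for each nonzero $q\ge0$. The positive functionals form an open convex cone. Each can be written as $\ell(q)=\int_Jq\,e^{\theta_\ell}$ for a unique $\theta_\ell\in\mathcal P$ depending smoothly on $\ell$. This is the mean-value parametrization of a regular exponential family (Brown (1986, Theorem 3.6)).

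For $\eta\in\{\eta_0,\dots,\eta_m\}$, put $\Phi_\eta(\ell)=\int_J\eta\,e^{\theta_\ell}$ and $\Phi_\eta(0)=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$ in $L_2(e^{\theta_\ell})$. Differentiation along a line of positive functionals gives

$$
\dot\Phi_\eta=\int_J\eta\,\dot\theta\,e^{\theta_\ell}=\int_J(\Pi\eta)\,\dot\theta\,e^{\theta_\ell}=\dot\ell(\Pi\eta).
$$

Since $\eta-\Pi\eta$ is orthogonal to $\mathcal P$, it has at least $r+1$ zeros in $J$. Newton's interpolation formula then gives $\|\Pi\eta\|\le\sum_j5^j/j!=e^5$. Therefore

$$
|\Phi_\eta(\ell)-\Phi_\eta(\ell')|\le e^5\|\ell-\ell'\|, \tag{A.1}
$$

and this also holds when one of the functionals is zero.

Suppose the conclusion fails. Then the compact convex set $\{(q_i-q_{i-1})_{i=1}^m:\|q_i-P_i\|\le e^5\}$ is disjoint from the cone of $m$-tuples of non-negative polynomials. Strict separation gives functionals $\ell_i$, non-negative on non-negative polynomials, such that $\sum_i\ell_i(q_i-q_{i-1})<0$ throughout that set. A small perturbation makes them positive. Put $\ell_0=\ell_{m+1}=0$ and maximize over the $q_i$ to get

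$$
\sum_{i=0}^m(\ell_i-\ell_{i+1})(P_i)+e^5\sum_{i=0}^m\|\ell_i-\ell_{i+1}\|<0.
$$

On the other hand,

$$
0\le\sum_{i=1}^m\int_J(u_i-u_{i-1})e^{\theta_{\ell_i}}
=\sum_{i=0}^m(\ell_i-\ell_{i+1})(P_i)+\sum_{i=0}^m\{\Phi_{\eta_i}(\ell_i)-\Phi_{\eta_i}(\ell_{i+1})\}.
$$

This contradicts (A.1). ∎

### A.2. Preserving monotonicity in one of two variables

Let $2<\beta\le4$ and $K\ge100$, and rescale so that cells have side one. Consider $F$ on $[0,K]^2$ whose partial derivatives of order $r$ satisfy

$$
|\partial F(z)-\partial F(z')|\le|z-z'|^{\beta-r}. \tag{A.2}
$$

On a set of bounded diameter, $F$ differs from a Taylor polynomial of degree $r$ by $O(1)$, together with its derivatives up to order $r$. Let $\phi_i(x)=(1-|x-i|)_+$. Let $N_i$ be the quadratic B-spline supported on $[i-1,i+2]$, so that $\sum_iN_i=1$ and $N_i'=\phi_i-\phi_{i+1}$.

**Lemma 2.** *If $F$ satisfies* (A.2) *and $\rho=F_x\ge0$, there is a $C^1$ spline $g$ with integer knots, of degree at most five in each variable, such that $g_x\ge0$ and $|g-F|\le C$.*

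**Proof.** *Step 1: reduction to local polynomials.* Use the partition of unity $N_j(y)$, $-1\le j\le K$, merging its first three members and also its last three. It suffices to construct $g$ on $[0,K]\times J$, cubic in $y$, for each of the resulting supports $J$.

Let $J^+$ be the set of points of $[0,K]$ within distance one of $J$. After translating or reflecting $y$, we have $J=[0,3]$, and either $J^+=[-1,4]$ (an *inner* row) or $J^+=[0,4]$ (an *edge* row).

For $0\le i\le K$, put $\bar\rho_i(y)=\int_0^K\phi_i\rho\,dx$ and $\mu_i=\min_{J^+}\bar\rho_i\ge0$. The functions

$$
u_i=F(0,\cdot)+\sum_{k=0}^{i}(\bar\rho_k-\mu_k),\qquad -1\le i\le K,
$$

increase with $i$ on $J^+$. Up to an additive constant, each is $F(0,\cdot)$, $F(K,\cdot)$, or $\int_i^{i+1}F(x,\cdot)\,dx$. So Lemma 1 applies on $J^+$, after division by a constant. The polynomials $\Delta_i=q_i-q_{i-1}+\mu_i$ satisfy, on $J^+$,

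$$
\Delta_i\ge\mu_i\quad\text{and}\quad\sum_{k\le i}(\Delta_k-\bar\rho_k)=O(1). \tag{A.3}
$$

The second bound also holds for derivatives up to order $r$.

We find polynomials $R_i(x,y)$, of degree at most three in each variable, such that on $Q_i=([i-1,i+1]\cap[0,K])\times J$,

$$
R_i\ge0,\qquad R_i=\rho+O(1),\qquad\sum_{k\le i}\Big(\int_0^K\phi_kR_k\,dx-\Delta_k\Big)=O(1). \tag{A.4}
$$

Then $g=q_{-1}(y)+\int_0^x\sum_i\phi_iR_i$ has the required properties. For the six indices outside $[3,K-3]$, take a Taylor polynomial of $\rho$ plus a constant.

*Step 2: construction of the local polynomials.* Fix $i\in[3,K-3]$, and write $\xi=x-i$ and $\Delta=\Delta_i$. A bar denotes the mean in $x$ with weight $\phi_i$, under which $\xi$ has mean zero and variance $1/6$. If $r=3$, let $a$, $b$, and $\gamma$ be the values of $\rho_{yy}$, $\rho_y$, and $\rho_{xy}$ at $(i,0)$. If $r=2$, put $\gamma=0$. By Taylor's theorem and (A.3), for $|\xi|\le3$ and $y\in J^+$,

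$$
\rho=R^0+O(1),\qquad R^0=\Delta(y)+\gamma\xi y+v_0(\xi),
$$

where $v_0$ is quadratic and $\bar v_0=0$. In particular, $R^0\ge-C_1$ for a constant $C_1$.

A quadratic that is non-negative on $[-1,1]$ is bounded on $[-3,3]$ by a fixed multiple of its mean. Consequently, if $v\ge-C$ on $[-1,1]$ is quadratic and $\bar v\ge0$, then

$$
v^*=\frac{\bar v\,(v+C)}{\bar v+C}
$$

is non-negative there, has mean $\bar v$, and equals $v+O(1)$.

Let $y_*$ minimize $\Delta$ over $J$, and put $\mu=\Delta(y_*)\ge0$. The same observation gives $|R^0(\xi,y_*)|+\rho(\xi,y_*)\le C_2(\mu+1)$ for $|\xi|\le3$. Put $\epsilon=1/(200C_2)$, and let $M$ be a large constant, chosen last. Implied constants below do not depend on $M$. In Cases 1–4 we obtain $R\ge0$ with $\bar R=\Delta$ exactly and $R=\rho+O(M)$.

**Case 1:** $|\gamma|\le M$. Take $R=\Delta-\mu+v^*$, with $v=R^0(\cdot,y_*)$.

**Case 2:** $|\gamma|>M$ and $\mu\ge\epsilon|\gamma|$. Here $R^0-\Delta=\gamma\xi(y-y_*)+R^0(\xi,y_*)-\mu=O(\mu)$. Take $R=(\mu R^0+C_1\Delta)/(\mu+C_1)$.

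In the remaining cases $r=3$, $|\gamma|>M$, and $\rho(\xi,y_*)\le|\gamma|/100$ for $|\xi|\le3$. We have

$$
\rho_y=b+\gamma\xi+ay+O(1),\qquad \Delta'=b+ay+O(1),\qquad \rho_{xy}=\gamma+O(1),
$$

and both $\rho_{yy}$ and $\Delta''$ equal $a+O(1)$. Put $b_*=b+ay_*$. Expanding $\rho(\pm3,y_*+h)\ge0$ gives

$$
hb_*+\frac{ah^2}2\ge\Big(3|h|-\frac1{50}\Big)|\gamma|\qquad\text{whenever }y_*+h\in J^+. \tag{A.5}
$$

In an inner row, use $h=\pm1$. In an edge row with $y_*>0$, we have $\Delta'(y_*)\le0$, hence $b_*\le C$, and we use $h=1$. In both situations,

$$
a\ge5|\gamma|\quad\text{and}\quad|b_*|\le a/2. \tag{A.6}
$$

In the second situation it follows also that $b\le C$.

**Case 3:** an edge row with $b\ge2|\gamma|$. Then $y_*=0$, and (A.5) with $h=3$ shows that $b+ay/2\ge2|\gamma|$ on $J$. Therefore

$$
H_0=\Delta(y)-\Delta(0)+\gamma\xi y=y\{b+ay/2+\gamma\xi+O(1)\} \tag{A.7}
$$

is non-negative on $Q_i$. Take $R=H_0+v^*$, with $v=R^0(\cdot,0)$.

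**Case 4:** an inner row, or an edge row with $b\le-2|\gamma|$. In the latter, $\Delta'(0)<0$ and so $y_*>0$. Thus (A.6) holds.

For $|\xi|\le1$, the derivative $\rho_y$ is positive at $y_*+1$. It is negative at $y_*-1$ in an inner row, and at $0$ in an edge row. Hence $\rho(\xi,\cdot)$ has a minimizer $y_0(\xi)$ interior to $J^+$, and

$$
\rho\ge\frac{a-C}2\,(y-y_0(\xi))^2,\qquad|y_0'|=\frac{|\rho_{xy}|}{\rho_{yy}}\ge\frac{|\gamma|-C}{a+C}.
$$

The variance of $y_0(\xi)$ is at least $\min|y_0'|^2/6$. It follows that $\mu_i\ge(a+C)\lambda^2/12$, where

$$
\lambda=\operatorname{sign}(\gamma)\Big(\frac{a-C}{a+C}\Big)^{1/2}\frac{|\gamma|-C}{a+C}.
$$

Note that $a\lambda=\gamma+O(1)$ and $|\lambda|\le|\gamma|/a\le1/5$. Taking $C$ large enough that $\Delta''\le a+C$, we see from (A.3) that the cubic $\Gamma=\Delta-\lambda^2\Delta''/12$ is non-negative on $J^+$. Also, the mean of $\Gamma(y+\lambda\xi)$ is exactly $\Delta(y)$.

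The cubic $\Gamma$ is convex on $[-1,4]$, with minimizer $y_1=-b/a+O(1/a)$. By (A.6), $|y_1-y_*|\le3/5$. In an edge row we have in addition $y_1\ge(2|\gamma|-C)/a\ge|\lambda|$. So $y_1-\lambda\xi\in J^+$ for $|\xi|\le1$. Put

$$
H=\Gamma(y+\lambda\xi)-\Gamma(y_1),\qquad v=\Gamma(y_1)+v_0(\xi)-\lambda b\xi-\frac{a\lambda^2}2\Big(\xi^2-\frac16\Big).
$$

Then $H\ge0$ on $Q_i$, $\bar v\ge0$, and $\bar H+\bar v=\Delta$. Expansion gives $H+v=\rho+O(1)$ for $|\xi|\le1$ and $y\in J^+$. Evaluating this at $y=y_1-\lambda\xi$ shows that $v\ge-C$. Take $R=H+v^*$.

**Case 5:** an edge row with $|b|<2|\gamma|$. Call such an $i$ a *crossing*. Again $a\ge5|\gamma|$, by (A.6) if $y_*>0$, and by (A.5) with $h=1/4$ if $y_*=0$. The expansion (A.7) gives

$$H_0\ge-4|\gamma|y+ay^2/2\ge-8\gamma^2/a.$$

If $8\gamma^2/a\le C_1$, add $8\gamma^2/a$ to the polynomial used in Case 3. Otherwise take $R^0+C_1$. This gives $R\ge0$ with $R=\rho+O(1)$ and

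$$
\bar R=\Delta+\omega_i,\qquad\omega_i=\min(C_1,8\gamma^2/a).
$$

*Step 3: removal of the excess at crossings.* Write $a(x)$, $b(x)$, and $\gamma(x)=b'(x)$ for the same derivatives at $(x,0)$. For a crossing $i$, put $\tau_i=\lfloor|\gamma(i)|/4\rfloor$ and $I_i=[i-\tau_i,i+\tau_i]$. Because $\beta\le4$, condition (A.2) gives

$$
\frac12\le\frac{\gamma(x)}{\gamma(i)}\le\frac32\qquad\text{for }|x-i|\le\frac{|\gamma(i)|}2.
$$

Another crossing $i'$ in this range satisfies $|i-i'|\,|\gamma(i)|/2\le|b(i)|+|b(i')|\le5|\gamma(i)|$, so $|i-i'|\le10$. Hence no point lies in more than eleven of the $I_i$. Only a bounded number of them extend outside $[3,K-3]$, and we ignore those crossings.

For each other crossing $i$, with $a=a(i)$ and $\gamma=\gamma(i)$, label the endpoints $i_\pm$ of $I_i$ so that $\pm b(i_\pm)\ge\gamma^2/9$. We have $0\le a(i_\pm)\le2a$ and, on $Q_{i_\pm}$,

$$\partial_yR_{i_\pm}=b(i_\pm)+a(i_\pm)y+O(|\gamma|).$$

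Put $C_3=\max(320,C_1)$, so that $\omega_i/C_3\le\min\{1,\gamma^2/(40a)\}$. For large $M$, we get $\partial_yR_{i_+}\ge\gamma^2/10$ on $J$, and $\partial_yR_{i_-}\le-\gamma^2/20$ for $0\le y\le\omega_i/C_3$. Since both polynomials are non-negative,

$$
R_{i_+}\ge11C_3y\quad\text{and}\quad R_{i_-}\ge11(\omega_i-C_3y)_+.
$$

Subtract $C_3y$ from $R_{i_+}$ and $\omega_i-C_3y$ from $R_{i_-}$, for all these crossings at once. Each polynomial is changed at most eleven times, so it stays non-negative and changes by $O(1)$. The two subtractions cancel the excess $\omega_i$. Thus crossing $i$ contributes only to those partial sums in (A.4) that end in $I_i$. This proves (A.4). ∎

### A.3. Proof of Theorem 1

For $\beta\le2$, use Theorem 3(i), proved below. For $K<100$, use a constant function. Otherwise rescale to an increasing $F$ satisfying (A.2). We need an increasing spline within $O(1)$ of $F$.

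Lemma 2, applied in each variable, gives splines $g_1$ and $g_2$ with $\partial_jg_j\ge0$ and $|g_j-F|\le C_0$. By comparison with Taylor polynomials, we may also assume that $\partial_ig_j\ge-C_0$ for all $i,j$. Extend $F$ to the plane by evaluating it at the nearest point of the square.

For $k\in\{-1,\dots,K\}^2$, define

$$
A_k=C_0+\int_{[3,4]^2}F(k+w)\,dw,\qquad B_k=-C_0+\int_{[3,4]^2}F(k-w)\,dw.
$$

Both arrays are increasing. Call $k$ *active* at $z$ if $z-k\in[-1,2]^2$. Then $B_k\le g_j(z)\le A_k$.

For a large constant $T$, and with $D=A-B$, put

$$
S(g,A,B)=\frac{A+B}2+\Big(1-\frac TD\Big)_+\Big(g-\frac{A+B}2\Big).
$$

The gradient of $S$ is $(0,\frac12,\frac12)$ when $D<T$. When $D>T$ it is

$$
\Big(1-\frac TD,\ \frac{T(g-B)}{D^2},\ \frac{T(A-g)}{D^2}\Big).
$$

So on the convex set $B\le g\le A$, the function $S$ increases in each argument, is 1-Lipschitz in $g$, and satisfies $|S-g|\le T/2$.

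Choose $j(k)\in\{1,2\}$ as follows, where $e_1,e_2$ are the coordinate vectors. If $k$ is within ten of the line containing the top or bottom edge, take $j(k)=1$. Otherwise, if it is within ten of the left or right edge, take $j(k)=2$. For all other $k$, take the $j$ for which $A_k-A_{k-e_j}$ is smaller, breaking ties arbitrarily. Define

$$
s_k=S(g_{j(k)},A_k,B_k),\qquad s(x,y)=\sum_kN_{k_1}(x)N_{k_2}(y)s_k(x,y).
$$

Each $s_k$ is an affine function of $g_1$ or $g_2$. Hence $s$ is a $C^1$ spline of degree at most seven, and $|s-F|\le C_0+T/2$. Moreover,

$$
\partial_1s=\sum_kN_{k_1}N_{k_2}\,\partial_1s_k+\sum_k\phi_{k_1}N_{k_2}\,(s_k-s_{k-e_1}). \tag{A.8}
$$

Both sums are weighted averages involving only active indices. Since $|g_1-g_2|\le2C_0$,

$$
\partial_1s\ge-5C_0+\min\{S(g_1,A_k,B_k)-S(g_1,A_{k-e_1},B_{k-e_1})\}, \tag{A.9}
$$

where the minimum is over pairs $k,k-e_1$ of active indices and is non-negative.

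We claim that $\partial_1s(z)\ge0$ if $z$ is more than twelve from the left and right edges. Suppose first that every active $k$ with $A_k-B_k>T$ has $j(k)=1$. Then $s_k=S(g_1,A_k,B_k)$ for all active $k$, and every term of (A.8) is non-negative.

Otherwise some active $k'$ has $A_{k'}-B_{k'}>T$ and $j(k')=2$. This choice was made by the last of the three rules, so $z+[-8,8]^2$ lies in the square. Let $P$ be the Taylor polynomial of $F$ at $z$, let $V_j$ be the maximum of $|\partial_jP|$ on $z+[-8,8]^2$, and put $V=V_1+V_2$. Since $\partial_jP\ge-C$ there, for all active $k$,

$$
cV_j-C\le A_k-A_{k-e_j}\le V_j+C,\qquad A_k-B_k\le C(V+1),
$$

$$
g_1(z)-B_k\ge B_{k+e_j}-B_k\ge cV_j-C.
$$

These constants do not depend on $T$. For large $T$, the properties of $k'$ imply $V\ge cT$ and $V_1\ge cV$. Along the segment from $(A_{k-e_1},B_{k-e_1})$ to $(A_k,B_k)$, we therefore have $\partial S/\partial A\ge cT/V$, while $A$ increases by at least $cV$. The minimum in (A.9) is then at least $cT$, which exceeds $5C_0$ for large $T$. This proves the claim.

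The same argument applies to $\partial_2s$ and the top and bottom edges. Let $\chi$ be an increasing $C^1$ quadratic spline, bounded by 25, with $\chi'=1$ on $[0,12]\cup[K-12,K]$. Then $s+5C_0\{\chi(x)+\chi(y)\}$ is increasing and within $O(1)$ of $F$. ∎

### A.4. Proof of Theorem 2

It suffices to take $d=2$, since the example can be used on each two-dimensional slice. The spaces increase with $p$ and under subdivision of cells, so we may take $p\ge r$ and $K$ large.

Work on $[0,K]^2$, and put

$$
\tau=\lfloor K^{1/\max(2,\beta-3)}\rfloor,\qquad\delta=\tau^{3-\beta},\qquad v(x)=\frac\tau\pi\sin\frac{\pi(x-1/2)}\tau.
$$

Then $\delta K\ge1$, $\delta\tau\le1$, and $\delta^{-2}\le K^{\beta-3}$. Call a cell of the bottom row *special* if $v$ vanishes at its midpoint.

Let $3\kappa>0$ be the distance in $L_1[-\frac12,\frac12]$ from $t_+^2$ to the polynomials of degree $p$. Choose a smooth $\Theta$ with $0\le\Theta(t)-t_+^2\le\kappa$, and with $\Theta(t)=t_+^2$ for $|t|\ge1/4$. Choose a smooth $\zeta$ on $[0,\infty)$, with bounded support, such that $0\le\zeta(t)\le t$ and $\zeta(t)=t$ on $[0,1]$. Define

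$$
F(x,y)=\frac{xy^2}{\delta^2}+\frac{2\tau^\beta}{\pi^2}\,\zeta\Big(\frac y\tau\Big)\cos\frac{\pi(x-1/2)}\tau+\int_0^x\Theta(v(t))\,dt.
$$

Then

$$
F_x=\frac{y^2}{\delta^2}-\frac{2v\tau}\delta\,\zeta\Big(\frac y\tau\Big)+\Theta(v)\ge\Big(\frac y\delta-v_+\Big)^2\ge0.
$$

The function $K^{-\beta}F(K\cdot)$ has bounded $C^\beta$ norm. For the first term this follows from $\delta^{-2}\le K^{\beta-3}$, and for the second from scaling. For the third, $\Theta(v)$ is $O(\tau^2)$, its first derivative is $O(\tau)$, and its higher derivatives are bounded. Adding a fixed multiple of the second coordinate makes the rescaled function increasing. This linear term can be absorbed into the spline, because we use only monotonicity in $x$.

Let $s$ be a spline with $s_x\ge0$, and put $e=s-F$. Let $U_i$ be one plus the $L_2$ norm of $e$ on the $i$th cell of the bottom row, and let $\bar U$ be the average of the $U_i$. Comparison with a Taylor polynomial bounds $|e|$, $|e_y|$, and $|e_{xy}|$ by $CU_i$ on that cell.

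Consider the curve $y_0(x)=\delta v_+(x)$. It stays in the bottom row and has slope at most $\delta$ in absolute value. On it, $F_x=\Theta(v)-v_+^2$, which is at most $\kappa$ in special cells and zero in the others. In a special cell $y_0\le\delta$, so

$$
0\le s_x(x,y_0(x))=s_x(x,0)-v_+(x)^2+O(\delta U_i).
$$

There $s_x(\cdot,0)$ is a polynomial. As $\tau\to\infty$, the function $v_+^2$ approaches a translate of $t_+^2$ or its reflection, uniformly on the cell. The integral of the non-negative function $s_x(x,y_0(x))$ across the cell is therefore at least $2\kappa-C\delta U_i$.

Choose a cell in the first third of the row and one in the last third, each with $U_i\le4\bar U$. At least $K/(4\tau)$ special cells lie between them. Integrating the derivative $s_x-F_x+y_0'e_y$ of $e$ along the curve from one to the other gives

$$
C\bar U\ge\frac{\kappa K}{4\tau}-C\delta K\bar U.
$$

Since $\delta K\ge1$, we obtain $\bar U\ge c/(\delta\tau)=c\tau^{\beta-4}\ge cK^\nu$. Hence $\|e\|_\infty\ge cK^\nu$ and $\int e^2\ge cK^{1+2\nu}$. Rescaling gives both assertions. ∎

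### A.5. Proof of Theorem 3

For part (i), use the tensor product of Schoenberg's quadratic variation-diminishing operators (de Boor (2001)). It is positive and local, reproduces affine functions, and preserves monotonicity. Its error is thus $O(K^{-\beta})$ for $\beta\le2$.

Now let $\beta>2$, and put

$$
m=\lfloor\beta\rfloor+1,\qquad\sigma=\min\Big\{\frac{\beta-2}3,\frac{\beta-1}{\beta+1}\Big\},\qquad\alpha_0=\frac{\beta-\sigma}{1-\sigma/m}.
$$

Since $m>\beta$, we have $\alpha_0<\beta$. For small $t$, put

$$
\tau=t^\sigma,\qquad\delta=t\tau,\qquad w=t\tau^{-1/m},\qquad\epsilon=t^\beta/\tau=w^{\alpha_0}.
$$

*The example.* Use variables $z=(z_0,\dots,z_m)$ and $y=(y_1,y_2)$. Write $u=y_1/t$, $v=y_2/\delta$, and $\theta=\tau^{-1}\sum_i(-1)^iz_i$. Define

$$
P=\epsilon\Big\{\sum_{i=0}^mz_i\Big[(u-i\pi)^2+v^2+\frac12\Big]+2\tau v\sin\theta\Big\},\qquad f_0=P+\frac{t^\beta}4\sin2\theta\,\cos u.
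$$

On bounded sets, the $C^\beta$ norm of $f_0$ is at most $C(t^{\beta-2}\tau^{-3}+t^{\beta-1}\tau^{-\beta-1}+1)$, which is bounded by the choice of $\sigma$. Also,

$$
\frac1\epsilon\frac{\partial f_0}{\partial z_i}=(u-i\pi)^2+\{v+(-1)^i\cos\theta\}^2-\frac{\cos2\theta}2\{1-\cos(u-i\pi)\}\ge0.
$$

Adding a fixed linear function gives monotonicity in all the variables other than $z$, including those introduced below. We omit it, since we use only monotonicity in $z$ and may enlarge any space to contain the linear functions. As $f_0-P=O(\tau\epsilon)$, it suffices to show that $e=g-P$ satisfies $\|e\|_\infty\ge c\epsilon$ for each candidate $g$ that increases in $z$.

Let $b_i$ be the coordinate vector for $z_i$, and put $a_i=(i\pi t,-(-1)^i\delta)$. On the hyperplane $\theta=0$,

$$
P(z+\tau b_i,a_i)-P(z-\tau b_i,a_i)=\epsilon\tau(3-4\sin1)\le-\epsilon\tau/3.
$$

The corresponding increment of $e$ is therefore at least $\epsilon\tau/3$. Fix a smooth probability density $\chi$ on this hyperplane, with compact support in the open cube, and put

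$$
G(y)=\int\chi(z)\{e(z+\tau b_0,y)-e(z-\tau b_0,y)\}\,dz.
$$

The vector $b_i-(-1)^ib_0$ is parallel to the hyperplane, and a shift by $\tau$ times this vector changes $\chi$ by $O(\tau)$ in $L_1$. Hence

$$
(-1)^iG(a_i)\ge\epsilon\tau/3-C\tau\|e\|_\infty,\qquad0\le i\le m. \tag{A.10}
$$

For a point $y^0$, define $\Lambda h=2^{-m}\sum_i(-1)^i\binom mih(y^0+a_i)$. Moving the second coordinate of each point by $\delta$ turns this into a multiple of an $m$th difference. So if the derivatives of $h$ of each order $j\le m$ are $O(w^{-j}\|e\|_\infty)$ near these points, then

$$
|\Lambda h|\le C\{(t/w)^m+\delta/w\}\|e\|_\infty\le C\tau\|e\|_\infty. \tag{A.11}
$$

*Part* (ii). We may take $d=m+3$ and $K$ large. Choose $t$ so that $w=1/K$. Translate the example so that $y=0$ moves to the center $y^0$ of a cell. All the points $y^0+a_i$ lie in this cell, where $G$ is a polynomial of bounded degree, so (A.11) applies to $G$. With (A.10), this gives $\|e\|_\infty\ge c\epsilon=cK^{-\alpha_0}$.

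*Part* (iii). Add variables $x\in[0,1]^D$, where $d=m+3+D$, and replace $y$ in the example by $y-y^0-\Omega x$. Choose $y^0$ uniformly from $[0.45,0.55]^2$. Independently, choose each entry of the $2\times D$ matrix $\Omega$ uniformly from $[-1/(10D),1/(10D)]$.

All the resulting functions $P$ lie in one space of bounded dimension, spanned by cubic polynomials and by products of $\sin\theta$ with affine functions. So the functions $G(y,x)$ arising from $g\in\mathcal G$ lie in a space $\mathcal U$, of dimension at most $N+C$, that does not depend on $(y^0,\Omega)$. Extend them by zero outside the cube, and put

$$T_\Omega G(y)=\int G(y+\Omega x,x)\,dx.$$

Applying (A.10) for each $x$ gives

$$
\Lambda T_\Omega G\ge\epsilon\tau/3-C\tau\|e\|_\infty. \tag{A.12}
$$

Fix a Schwartz kernel on $\mathbb R^2$ whose Fourier transform is one on the unit disk. Let $G_1$ be the convolution of $G$, in $y$, with this kernel at bandwidth $w$, and put $G_2=G-G_1$. Then (A.11) applies to $T_\Omega G_1$.

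The Fourier transform of $T_\Omega G_2$ at $\omega$ is $\widehat G_2(\omega,-\Omega'\omega)$, which vanishes for $|\omega|\le1/w$. The vector $\Omega'\omega$ has density at most $C|\omega|^{-D}$. Plancherel's identity gives $\mathrm E\|T_\Omega G_2\|_2^2\le Cw^D\|G\|_2^2$ for each fixed $G$. Averaging over $y^0$ as well,

$$
\mathrm E(\Lambda T_\Omega G_2)^2\le Cw^D\|G\|_2^2.
$$

Sum this over an orthonormal basis of $\mathcal U$ modulo null functions; the null functions contribute zero almost surely. We obtain a single pair $(y^0,\Omega)$ for which

$$
|\Lambda T_\Omega G_2|\le C(Nw^D)^{1/2}\|G\|_2\qquad\text{for all }G\in\mathcal U.
$$

We may assume that $N$ is large. Choose $t$ so that $Nw^D=\tau^2$. Since $\|G\|_2\le2\|e\|_\infty$, inequality (A.12) now gives $\|e\|_\infty\ge c\epsilon=cN^{-\alpha/d}$, where

$$
\alpha=\frac{d(\beta-\sigma)}{D(1-\sigma/m)-2\sigma}.
$$

This tends to $\alpha_0<\beta$ as $d\to\infty$. ∎

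### A.6. Proofs of Theorems 4 and 5

The lower bounds of Section 2 hold over $\mathcal D$. Indeed, for $f\in\mathcal F(\beta,1)$ and a small fixed $\kappa>0$, the function $1+\kappa(f-\int f)$ belongs to $\mathcal D$. In the other direction, suppose a decreasing spline $s$ is within $\eta$ of $f\in\mathcal D$ in the uniform norm. Then $(s+\eta)/\int(s+\eta)$ is in $\mathcal C$ and within $C\eta$ of $f$. Theorem 4(i) now follows from (3.1) and Theorem 1.

For Theorem 4(ii), Theorem 2 shows that the maximal risk is at least $cK^{-2\alpha}$. This suffices if $K<4$. Otherwise take $f=1+\kappa(1-x_1-x_2)$, with $\kappa$ small, and note that $f\in\mathcal C$.

Choose at least $cK^2$ splines $h_j$ with disjoint supports in the square, each the difference of two adjacent tensor-product quadratic B-splines. They satisfy $\int h_j=0$, $|h_j|\le1$, $|\nabla h_j|\le CK$, and $\|h_j\|_2^2\asymp K^{-2}$.

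The centered sample mean $Z_j=\langle\tilde f-f,h_j\rangle$ has variance of order $1/(nK^2)$. Since $K^2\le n$, its fourth moment is at most $C/(nK^2)^2$. Hölder's inequality gives $\mathrm E|Z_j|\ge c/(K\sqrt n)$.

For $0<t\le c/K$, the function $f+t\sum_j\operatorname{sign}(Z_j)h_j$ belongs to $\mathcal C$, so it is no closer to $\tilde f$ than $\hat f$ is. Therefore

$$
2\langle\tilde f-f,\hat f-f\rangle\ge2t\sum_j|Z_j|-t^2.
$$

Take $t$ to be a small multiple of $\min(1/K,K/\sqrt n)$, so that the right side has expectation at least $ctK/\sqrt n$. Since $\mathrm E\|\tilde f-f\|_2^2\le CK^2/n$, the Cauchy–Schwarz inequality yields $\mathrm E\|\hat f-f\|_2^2\ge ct^2$. The maximal risk is thus at least

$$
c\max\{K^{-2\alpha},\ \min(K^{-2},K^2/n)\}.
$$

We have $\alpha>5$, so $K^{-2}\ge n^{-4/5}\ge n^{-\alpha/(\alpha+1)}$. Also $\max(K^{-2\alpha},K^2/n)\ge n^{-\alpha/(\alpha+1)}$. This proves Theorem 4(ii).

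The negative statements in Theorem 5 follow from Theorems 2 and 3, since the error of an estimator is at least the distance from $f$ to its range. For the positive statements, take $K_n\asymp\varepsilon_n^{-1/\beta}$. Let $\check f$ minimize $\psi$ over possibly discontinuous piecewise polynomials of degree $r$ on the cells. Its uniform risk is $O(\varepsilon_n)$, by Taylor's theorem and Bernstein's inequality. A measurably chosen member of $\mathcal C$ nearest to $\check f$ in the uniform norm has error at most

$$2\|\check f-f\|_\infty+\inf_{g\in\mathcal C}\|g-f\|_\infty.$$

Theorems 1 and 3(i) complete the proof. ∎
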